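\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\makeatletter
\@ifundefined{proof}{\newenvironment{proof}{\par\noindent\textit{Proof:}\ }{\hfill$\square$\par}}{}
\makeatother
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\logdet}{log\,det}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rank}{rank}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\el}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\tR}{\widetilde R}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\title{\LARGE\bf Condition-Free Computation of the Optimal LMI Outer\\
Approximation for Minkowski Sums of Matrix Ellipsoids}
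\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Minkowski sum of $K$ matrix ellipsoids in $\mathbb{R}^{q\times r}$ can be enclosed in one matrix ellipsoid through linear matrix inequality (LMI) conditions. Kaminaga and Sasahara showed that, if the sum has a nonempty interior, volume minimization under these conditions is a strictly convex problem in $K$ scalars. Convexity alone, however, does not bound the work needed to find the solution, and a nearly optimal volume does not imply a nearly optimal shape. Under the same assumption, this paper gives bounds that are independent of the data. We first show that Newton's method converges quadratically on a neighborhood of the solution whose radius depends only on $q+r$, and that relative errors in the shape matrices are amplified by $O(q+r)$. We then reach this neighborhood by a combinatorial method. The resulting deterministic algorithm finds the optimal ellipsoid of the LMI problem, within a factor $1+\epsilon$ in every direction, in $K\operatorname{poly}(q,r)(\log K+\log\log(1/\epsilon))$ operations. Operations are counted in exact real arithmetic with root extraction. The order $\log\log(1/\epsilon)$ is optimal for such computations starting from the data and the constants $0$ and $1$.
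\end{abstract}

\section{INTRODUCTION}

Set-based estimation and control repeatedly add uncertainty sets and replace the sum by a simpler set that contains it. Ellipsoids are a common choice for this purpose~\cite{durieu,halder}. In data-driven control, the uncertain object is a noise matrix, and the corresponding sets are matrix ellipsoids. A noise bound of this type leads to controller design by linear matrix inequalities (LMIs)~\cite{waarde}. Instantaneous bounds, element-wise bounds, and multiple noise sources give a Minkowski sum of many matrix ellipsoids, which can be enclosed in a single one by the sufficient LMI conditions of~\cite{KS0}.

Kaminaga and Sasahara~\cite{KS2} proved that volume minimization under these conditions is equivalent to the minimization of a strictly convex function of $K$ scalars, one for each summand. They proposed Newton's method and showed that one iteration costs $O(K^3)$ operations for fixed matrix dimensions $(q,r)$.

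Two questions remain. The first is how many iterations are needed. The Hessian can be arbitrarily small, and already for $K=q=r=2$ the number of Newton iterations from the origin is unbounded over the data. The second is how close the output is to the optimal ellipsoid. The gradient and the volume error can both be arbitrarily small while the computed bound on one noise entry exceeds that of the optimal ellipsoid by an arbitrarily large factor. Section~\ref{sec:examples} exhibits both effects. The second matters because controller design uses the shape of the noise bound.

We answer both questions under the assumption of~\cite{KS2} that the sum has a nonempty interior, and in fact under a weaker coercivity assumption. We first strengthen strict convexity to an estimate that is uniform over all data. The idea is to measure a gradient on each subset of the summands relative to the curvature in the direction of that subset. It follows that Newton's method converges quadratically within distance $1/(32(q+r))$ of the solution, measured in the oscillation of the logarithmic parameters. It also follows that the solution has relative condition number at most $8(q+r)$.

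We then show how to reach this neighborhood. A pair of column bases with large determinants defines a weighted graph on the summands. Balancing this graph locates every optimal parameter within a factor that depends only on $K$, $q$, and $r$. A fixed-point iteration and a sequence of Newton steps complete the computation. The main result, Theorem~\ref{thm:main}, gives the optimal ellipsoid to relative accuracy $\epsilon$ in every direction with a number of operations that is nearly linear in $K$, doubly logarithmic in $1/\epsilon$, and independent of the data. For $q=r$, this number is
\[
O\bigl(Kq^7\log(Kq)+Kq^4\log\log(1/\epsilon)\bigr).
\]
As in~\cite{KS2}, optimality refers to the LMI conditions, which are only sufficient for containment. We count exact real operations, including root extraction, and do not analyze rounding errors or bit lengths.

\subsection*{Related Work}

The scalar parameterization for ordinary ellipsoids and its convexity are due to~\cite{durieu}. For sums of segments, the optimal parameters are $\ell_1$ Lewis weights up to normalization, and the iteration in~\cite{lewis} converges linearly at a data-independent rate. For matrix ellipsoids, \cite{KS1} gives a majorization-minimization (MM) iteration with asymptotic convergence to stationary points. We use that iteration as one stage of our algorithm.

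The problem contains matrix scaling and frame scaling with uniform marginals. Strongly polynomial algorithms for these two problems are given in~\cite{LSW} and~\cite{DR}. They reduce the residual of the optimality equations to $\epsilon$ in a number of iterations proportional to $\log(1/\epsilon)$. Our guarantee concerns the distance to the exact solution. Stability of the Hessian in the maximum norm is used for scaling problems in~\cite{CMTV,JLT}, where the running time depends on the size of the solution.

Our combinatorial stage builds on three known ideas. Exchanges along paths come from weighted and valuated matroid intersection~\cite{frank,murota}. Increasing a determinant along a heavy cycle whose chords are light is due to~\cite{BLPST}, and Lemma~\ref{lem:exchange} adapts this to two determinants. Max-balancing is due to~\cite{SS} and is combined with an optimal assignment in~\cite{hook}. We prove that the resulting scaling is close to the optimal parameters, by a threshold argument in the spirit of the proximity theorems in~\cite{murota}.

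\subsection*{Notation and Organization}

We write $[K]=\{1,\dots,K\}$. A \emph{cut} is a nonempty proper subset $S\subset[K]$, with complement $S^c$ and indicator vector $\one_S$. For vectors and indexed matrices, $y(S)=\sum_{k\in S}y_k$ and $A_S=\sum_{k\in S}A_k$. We set $\osc(x)=\max_kx_k-\min_kx_k$, which is a norm on $\cF=\{x\in\mathbb{R}^K\mid\one^\top x=0\}$. Unit vectors are denoted by $e_i$. Eigenvalues are listed in decreasing order. All constants in $O(\cdot)$ are absolute.

Section~\ref{sec:pre} recalls the convex reformulation, and Section~\ref{sec:prob} states the problem. Section~\ref{sec:uniform} proves the uniform estimates. Section~\ref{sec:local} locates the optimal parameters, and Section~\ref{sec:opt} gives the algorithm. Section~\ref{sec:examples} presents examples and lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{PRELIMINARIES}\label{sec:pre}

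\subsection{Matrix Ellipsoids and Their Sums}

For $C\in\mathbb{R}^{q\times r}$, $Q\succ0$, and $R\succ0$, let
\[
\el(C,Q,R)=\{Z\mid(Z-C)^\top Q^{-1}(Z-C)\preceq R\}.
\]
Its volume is proportional to $\sqrt{\det(R\otimes Q)}$. The set to be enclosed is
\[
\mathcal{T}=\bigoplus_{k=1}^KF_k\el(C_k,Q_k,R_k)G_k\subset\mathbb{R}^{q\times r},\qquad K\ge2.
\]
Put $\bar C=\sum_kF_kC_kG_k$, $\tQ_k=F_kQ_kF_k^\top$, and $\tR_k=G_k^\top R_kG_k$. We call the positive semidefinite matrices $(\tQ_k,\tR_k)_{k\in[K]}$ the \emph{data}.

\subsection{Convex Reformulation}

For $\beta\in\mathbb{R}^K$ and $\alpha_k=e^{\beta_k}$, define
\begin{gather*}
Q(\beta)=\sum_k\alpha_k^{-1}\tQ_k,\qquad R(\beta)=\sum_k\alpha_k\tR_k,\\
g(\beta)=q\logdet R(\beta)+r\logdet Q(\beta),
\end{gather*}
and $\el_\beta=\el(0,Q(\beta),R(\beta))$. Adding a multiple of $\one$ to $\beta$ changes neither $g$ nor $\el_\beta$, and we identify such parameters.

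\begin{prp}[{\cite[Secs.~IV and V]{KS2}}]\label{prp:KS}
Suppose that all $F_k$ and $G_k$ are nonzero and that $\mathcal{T}$ has a nonempty interior. Then $\bar C+\el_\beta\supseteq\mathcal{T}$ for all $\beta$. The minimum-volume ellipsoids under the LMI conditions of~\cite{KS0} are the sets $\bar C+\el_\beta$ for which $\beta$ minimizes $g$. Moreover, $g$ is strictly convex on $\cF$.
\end{prp}

\section{PROBLEM FORMULATION AND NORMALIZATION}\label{sec:prob}

\subsection{Problem Setting and Assumptions}

We work under the following condition.

\begin{ass}\label{ass}
The sums $\sum_k\tQ_k$ and $\sum_k\tR_k$ are positive definite, and $g(\beta)\to\infty$ as $\osc(\beta)\to\infty$.
\end{ass}

\begin{lem}
The hypotheses of Proposition~\ref{prp:KS} imply Assumption~\ref{ass}.
\end{lem}
\begin{proof}
Let $P=\sum_k\tR_k\otimes\tQ_k$. If $P\operatorname{vec}(Z)=0$, then $F_k^\top ZG_k^\top=0$ for all $k$. Thus $Z$ is orthogonal to $\mathcal{T}$, and $Z=0$. Hence $P\succ0$, which makes both sums positive definite. Following~\cite[Lemma~12]{KS1}, we note that, for $k\ne l$,
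\[
R(\beta)\otimes Q(\beta)\succeq P+e^{\beta_k-\beta_l}\tR_k\otimes\tQ_l.
\]
The last matrix is nonzero, so $g(\beta)\to\infty$ as $\osc(\beta)\to\infty$.
\end{proof}

Under Assumption~\ref{ass}, $g$ has a minimizer $\beta^\star$, which is unique by Lemma~\ref{lem:cut} below. Our goal is to compute $\beta$ with $\osc(\beta-\beta^\star)\le\epsilon\le1$. After a shift, we then have $|\beta_k-\beta_k^\star|\le\epsilon/2$ for all $k$. Both shape matrices are therefore within a factor $e^{\epsilon/2}$ of the optimal ones in the L\"owner order, and
\begin{equation}\label{e:sandwich}
(1+\epsilon)^{-1}\el_{\beta^\star}\subseteq\el_\beta\subseteq(1+\epsilon)\el_{\beta^\star}.
\end{equation}

Throughout, we set
\[
n=\operatorname{lcm}(q,r),\qquad p=q+r,\qquad L=4p.
\]
An \emph{operation} is an addition, subtraction, multiplication, division, or comparison of real numbers, or the extraction of a $j$th root of a positive number with $j\le4n$. The algorithm stores $\alpha$, so it evaluates no logarithms or exponentials.

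\subsection{Reduction to a Common Dimension}

Define the $n\times n$ matrices $A_k=I_{n/r}\otimes\tR_k$ and $B_k=I_{n/q}\otimes\tQ_k$. With $A=\sum_k\alpha_kA_k$ and $B=\sum_k\alpha_k^{-1}B_k$, put
\[
\phi(\beta)=\logdet A+\logdet B=\frac{n}{qr}\,g(\beta).
\]
For a cut $S$, we have
\[
\phi(t\one_S)=(\rank A_S+\rank B_{S^c}-n)\,t+o(t)
\]
as $t\to\infty$, and the remainder is bounded. Assumption~\ref{ass} thus gives
\begin{equation}\label{e:rank}
\rank A_S+\rank B_{S^c}>n\quad\text{for every cut }S.
\end{equation}
In particular, no $A_k$ or $B_k$ is zero.

At a given $\beta$, let
\[
\hat A_k=\alpha_kA^{-1/2}A_kA^{-1/2},\quad \hat B_k=\alpha_k^{-1}B^{-1/2}B_kB^{-1/2}.
\]
Each family sums to $I$. Put $u_k=\tr\hat A_k$, $v_k=\tr\hat B_k$, and $\Omega_{kl}=\tr(\hat A_k\hat A_l)+\tr(\hat B_k\hat B_l)\ge0$. Differentiation, as in~\cite[Theorem~5.1]{KS2}, gives $\nabla\phi=u-v\in\cF$ and the Hessian $H=\diag(u+v)-\Omega$, for which
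\begin{equation}\label{e:lap}
x^\top Hy=\sum_{k<l}\Omega_{kl}(x_k-x_l)(y_k-y_l).
\end{equation}

\section{UNIFORM STRICT CONVEXITY}\label{sec:uniform}

The eigenvalues of $H$ admit no data-independent positive lower bound on $\cF$. We therefore use a norm that adapts to the curvature. For a cut $S$, let $\lambda_1,\dots,\lambda_{2n}\in[0,1]$ be the eigenvalues of $\hat A_S$ followed by those of $\hat B_S$. By~\eqref{e:lap},
\[
w_\beta(S)\coloneqq\one_S^\top H\one_S=\sum_{i=1}^{2n}\lambda_i(1-\lambda_i).
\]
This number is positive. Otherwise $\hat A_S$ and $\hat B_S$ would be projections, and the ranks of $A_S,A_{S^c},B_S,B_{S^c}$ would sum to $2n$, contradicting~\eqref{e:rank} for $S$ and $S^c$. For $y\in\cF$, define
\[
\norm{y}_\beta=\max_{\text{cuts }S}|y(S)|/w_\beta(S).
\]
This norm is used only in the analysis.

\begin{lem}\label{lem:cut}
Suppose that Assumption~\ref{ass} holds. For all $\beta,x,y\in\mathbb{R}^K$ and all cuts $S$, the following hold.
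\begin{enumerate}
\item[(a)] $\osc(x)\le L\norm{Hx}_\beta$. In particular, $H\succ0$ on $\cF$.
\item[(b)] $|\nabla^3\phi(\beta)[x,y,\one_S]|\le3\osc(x)\osc(y)\,w_\beta(S)$.
\item[(c)] If $\norm{\nabla\phi(\beta)}_1\le1$, then $\norm{\nabla\phi(\beta)}_\beta\le2$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $S_t=\{k\mid x_k>t\}$, and let $\lambda_i(t)$ be the eigenvalues associated with $S_t$. Each $\lambda_i(t)$ is nonincreasing, equals $1$ for $t<\min x$, and equals $0$ for $t\ge\max x$. Put $t_i=\sup\{t\mid\lambda_i(t)>1/2\}$. Because of the Kronecker structure, there are at most $p$ distinct numbers $t_i$.

For $s\le t$, identity~\eqref{e:lap} and von Neumann's trace inequality give
\begin{align*}
\one_{S_t}^\top H\one_{S_s}&=\tr\bigl(\hat A_{S_t}(I-\hat A_{S_s})\bigr)+\tr\bigl(\hat B_{S_t}(I-\hat B_{S_s})\bigr)\\
&\ge\sum_i\lambda_i(t)(1-\lambda_i(s)).
\end{align*}
Fix $t\in(\min x,\max x)$. Since $x=(\min x)\one+\int_{\min x}^{\max x}\one_{S_s}\,ds$, the number $(Hx)(S_t)$ is at least
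\[
\sum_i\int_{\min x}^{\max x}\lambda_i(\max\{s,t\})\bigl(1-\lambda_i(\min\{s,t\})\bigr)\,ds.
\]
Restrict the $i$th integral to the interval between $t$ and $t_i$. There the integrand is at least $\lambda_i(t)/2$ if $t_i<t$, and at least $(1-\lambda_i(t))/2$ if $t_i>t$. Hence
\[
(Hx)(S_t)\ge\tfrac12w_\beta(S_t)\min_i|t-t_i|.
\]
Every such $t$ is thus within $2\norm{Hx}_\beta$ of one of $p$ points, which gives $\osc(x)\le4p\norm{Hx}_\beta$.

(b) Write $A=M+N$, where $M$ collects the terms with $k\in S$. Let $h=\tr(A^{-1}M)=\tr\hat A_S$. With subscripts denoting directional derivatives,
\begin{equation}\label{e:hx}
h_x=\tr(A^{-1}M_xA^{-1}N)-\tr(A^{-1}MA^{-1}N_x).
\end{equation}
By a congruence, we may assume $A=I$ at the given point. Differentiate~\eqref{e:hx} along $y$, using $(A^{-1})_y=-M_y-N_y$. This produces twelve traces of products. Each product contains at least one of $M,M_x,M_y,M_{xy}$ and at least one of $N,N_x,N_y,N_{xy}$, and no other factors.

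Suppose that $\norm{x}_\infty,\norm{y}_\infty\le1$. A factor of the first kind lies between $-M$ and $M$, so it equals $M^{1/2}EM^{1/2}$ with $\norm{E}_2\le1$. The same holds for $N$. Read cyclically, each product therefore contains both $M^{1/2}N^{1/2}$ and $N^{1/2}M^{1/2}$, and its remaining factors have spectral norm at most $1$. Its trace is at most $\norm{M^{1/2}N^{1/2}}_F^2=\tr(MN)$ in absolute value.

The same argument applies to $\tr\hat B_S$. By homogeneity, the left side of (b) is at most $12\norm{x}_\infty\norm{y}_\infty w_\beta(S)$. Shifting $x$ and $y$ by multiples of $\one$ leaves the left side unchanged and allows $\norm{x}_\infty=\osc(x)/2$ and $\norm{y}_\infty=\osc(y)/2$.

(c) The number $\nabla\phi(S)=\tr\hat A_S-\tr\hat B_S$ is within $\sum_i\min\{\lambda_i,1-\lambda_i\}\le2w_\beta(S)$ of an integer. Since $\nabla\phi\in\cF$, we also have $|\nabla\phi(S)|\le1/2$, so $0$ is a nearest integer.
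\end{proof}

Taking $y=\one_S$ in (b) and integrating gives
\begin{equation}\label{e:stable}
w_{\beta+x}(S)\le e^{3\osc(x)}w_\beta(S).
\end{equation}
Let $\rho(x)=\nabla\phi(\beta+x)-\nabla\phi(\beta)-Hx$. Taylor's formula, (b), and~\eqref{e:stable} yield
\begin{equation}\label{e:taylor}
\norm{\rho(x)}_\beta\le2\osc(x)^2\quad\text{if }\osc(x)\le1/12,
\end{equation}
because $\frac32e^{1/4}<2$.

For a target $b\in\cF$, the \emph{Newton direction} at $\beta$ is the solution $d\in\cF$ of $Hd=\nabla\phi(\beta)-b$. A \emph{Newton step} is either $\beta^+=\beta-d$ or its rational version
\begin{equation}\label{e:rational}
\alpha_k^+=\alpha_k/(1+d_k-\min d).
\end{equation}
For $b=0$, the first is the undamped Newton step for $g$. Since $0\le z-\log(1+z)\le z^2/2$ for $z\ge0$, the two versions differ by at most $\osc(d)^2/2$ in $\osc$. The next theorem is a Kantorovich-type result whose constants depend only on $p$.

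\begin{thm}\label{thm:newton}
Suppose that Assumption~\ref{ass} holds. Let $d$ be the Newton direction at $\beta$ for a target $b\in\cF$.
\begin{enumerate}
\item[(a)] If $\osc(d)\le1/(8L)$, then there is $\gamma$ with $\nabla\phi(\gamma)=b$ and $\osc(\beta-\gamma)\le2\osc(d)$.
\item[(b)] If $\nabla\phi(\gamma)=b$ and $\delta=\osc(\beta-\gamma)\le1/(8L)$, then $\osc(\beta^+-\gamma)\le3L\delta^2$ for both versions of the step.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Let $\delta=2\osc(d)\le1/(4L)$, and let $H^{-1}$ be the inverse of $H$ on $\cF$. By Lemma~\ref{lem:cut}(a) and~\eqref{e:taylor}, the map $x\mapsto-d-H^{-1}\rho(x)$ sends the ball $\{x\in\cF\mid\osc(x)\le\delta\}$ to points of norm at most $\delta/2+2L\delta^2\le\delta$. Brouwer's theorem gives a fixed point $x$, and $\gamma=\beta+x$ has gradient $b$.

(b) For $x=\gamma-\beta$, we have $\rho(x)=-H(d+x)$. Hence $\osc(d+x)\le2L\delta^2\le\delta/4$, which settles the step $\beta-d$. It also gives $\osc(d)\le5\delta/4$, so~\eqref{e:rational} adds at most $\delta^2$ to the error.
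\end{proof}

With $b=0$, part (a) is a computable stopping rule: a short Newton direction certifies that $\beta$ is close to $\beta^\star$. The same estimates also control the effect of errors in the data.

\begin{thm}\label{thm:sens}
Suppose that Assumption~\ref{ass} holds, and let $\delta\ge0$. Let perturbed data satisfy, for all $k$,
\[
e^{-\delta}\tQ_k\preceq\tQ_k'\preceq e^{\delta}\tQ_k,\qquad e^{-\delta}\tR_k\preceq\tR_k'\preceq e^{\delta}\tR_k.
\]
Then the perturbed problem has a unique minimizer $\beta'$, and $\osc(\beta'-\beta^\star)\le8p\delta$.
\end{thm}
\begin{proof}
Write $\tR_k'=\tR_k^{1/2}e^{E_k}\tR_k^{1/2}$ with $E_k$ symmetric and $\norm{E_k}_2\le\delta$. For $s\in[0,1]$, put $\tR_k(s)=\tR_k^{1/2}e^{sE_k}\tR_k^{1/2}$, and define $\tQ_k(s)$ in the same way. These data change $g$ by a bounded amount, so they satisfy Assumption~\ref{ass}. Their minimizer $\beta(s)\in\cF$ is smooth by the implicit function theorem.

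The derivative of $\tR_k(s)$ lies between $\pm\delta\tR_k(s)$, and likewise for $\tQ_k(s)$. Formula~\eqref{e:hx}, with derivatives taken in $s$, gives $\norm{\partial_s\nabla\phi}_{\beta(s)}\le2\delta$. Since $H\dot\beta=-\partial_s\nabla\phi$, Lemma~\ref{lem:cut}(a) gives $\osc(\dot\beta)\le2L\delta$. Integration completes the proof.
\end{proof}

\section{LOCALIZATION OF THE OPTIMAL PARAMETERS}\label{sec:local}

We next find a point at a data-independent distance from $\beta^\star$.

\subsection{Basis Pairs and Their Exchange Graph}

Compute Cholesky factorizations $A_k=U_kU_k^\top$ and $B_k=V_kV_k^\top$ with square factors, allowing zero columns. Let $U=[U_1\cdots U_K]$ and $V=[V_1\cdots V_K]$. A column index $j$ in the $k$th block has \emph{owner} $o(j)=k$.

A \emph{basis pair} $(\cI,\cJ)$ consists of $n$ independent columns of $U$ and $n$ independent columns of $V$. Its \emph{value} is $(\det U_\cI\det V_\cJ)^2$. Its \emph{imbalance} is the vector $\nu\in\mathbb{Z}^K$, where $\nu_k$ is the number of elements of $\cI$ owned by $k$ minus the corresponding number for $\cJ$. Owners of elements of $\cI$ or $\cJ$ are called \emph{hubs}.

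Let $X=U_\cI^{-1}U$ and $Y=V_\cJ^{-1}V$, with rows indexed by $\cI$ and $\cJ$. The \emph{exchange graph} on $[K]$ has
\begin{itemize}
\item an arc $o(i)\to o(j)$ of weight $X_{ij}^2$ whenever $X_{ij}\ne0$;
\item an arc $o(j)\to o(i)$ of weight $Y_{ij}^2$ whenever $Y_{ij}\ne0$.
\end{itemize}
To \emph{exchange} along an arc is to replace $i$ by $j$ in the corresponding basis. For an arc $k\to l$ of either type, this adds $e_l-e_k$ to $\nu$.

Cycles are simple and may be loops. The \emph{mean} $\mu(\Gamma)$ of a cycle $\Gamma$ is the geometric mean of its weights. Every arc has a hub as an endpoint, and there are at most $2n$ hubs. Thus a cycle has at most $m\coloneqq4n$ arcs.

\emph{Rescaling} by $\alpha\in\mathbb{R}_{++}^K$ replaces $(U_k,V_k)$ by $(\alpha_k^{1/2}U_k,\alpha_k^{-1/2}V_k)$. It multiplies the weight of an arc $k\to l$ by $\alpha_l/\alpha_k$ and the value of a pair by $\prod_k\alpha_k^{\nu_k}$. Cycle means are unchanged. If all cycle means are at most $\mu$, then longest-path potentials give a rescaling in which all weights are at most $\mu$.

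Suppose that no arc leaves a cut $S$. Then $\rank A_{S^c}$ is at most the number of elements of $\cI$ owned by $S^c$, and $\rank B_S$ is at most the number of elements of $\cJ$ owned by $S$. Applying~\eqref{e:rank} to $S^c$ gives $\nu(S)<0$. Consequently, each $k$ with $\nu_k>0$ has a path to some $l$ with $\nu_l<0$, and the graph is strongly connected when $\nu=0$.

\begin{lem}\label{lem:exchange}
Consider the exchange graph, possibly with one auxiliary arc between two hubs. Let $\Gamma$ maximize $\mu(\Gamma)/|\Gamma|^6$ over all cycles. Exchanging simultaneously along its nonauxiliary arcs gives a basis pair. If these arcs have weights $\omega_1,\omega_2,\dots$, the value is multiplied by at least $\prod_a(\omega_a/2)$.
\end{lem}
\begin{proof}
Rescaling multiplies both sides of the claimed inequality by the same factor. We may thus assume that all $h=|\Gamma|$ arcs of $\Gamma$ have weight $\mu=\mu(\Gamma)$.

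Let $(i_a,j_a)$, $a=1,\dots,s$, be the entries of $X$ used by $\Gamma$. The rows are distinct, as are the columns. The exchange multiplies $\det U_\cI$ by $\det(X_{i_aj_b})_{a,b}$. A nonzero entry $X_{i_aj_b}$ with $b\ne a$ is an arc from the tail of arc $a$ to the head of arc $b$. Together with part of $\Gamma$, it forms a cycle of length $h'\in\{1,\dots,h-1\}$. For fixed $a$, different $b$ give different $h'$. The choice of $\Gamma$ implies
\[
X_{i_aj_b}^2\le\mu\,(h'/h)^{6h'}\le\mu\,64^{-\min\{h',h-h'\}}.
\]
The second inequality is immediate for $h'\le h/2$. Otherwise it follows from $1+z\ge2^z$ for $z=(h-h')/h'\in(0,1)$.

The diagonal entries have modulus $\sqrt\mu$, and the other moduli in a row sum to at most $2\sqrt\mu\sum_{j\ge1}8^{-j}=\frac27\sqrt\mu$. By Gershgorin's theorem, the squared determinant is at least $(25\mu/49)^s\ge(\mu/2)^s$. The argument for $Y$ is the same after transposition.
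\end{proof}

We can form the graph and find $\Gamma$ in $O(Kn^3)$ operations. Keep only the heaviest of parallel arcs, which leaves $O(Kn)$ arcs. From each hub, compute by dynamic programming the heaviest walks of each length up to $m$. A closed walk that maximizes its mean divided by the sixth power of its length is a cycle, since otherwise it contains a shorter cycle of at least the same mean. The same computation finds a cycle of maximum mean. We set
\[
\theta=4m^6.
\]

\begin{prp}\label{prp:pair}
Suppose that Assumption~\ref{ass} holds. In $O(Kn^5\log(2n))$ operations, one can find a basis pair with $\nu=0$ whose cycle means are all at most $\theta$.
\end{prp}
\begin{proof}
Choose $\cI$ and $\cJ$ by Gram--Schmidt orthogonalization with column pivoting. In the resulting coordinates, the $i$th entry of every column is at most the $i$th pivot in modulus. By Hadamard's inequality, no pair has more than $n^{2n}$ times the value of this one. We now repeat two kinds of steps.

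\emph{Improvement.} If some cycle has mean greater than $\theta$, exchange along the cycle $\Gamma$ of Lemma~\ref{lem:exchange}. Its mean exceeds $\theta/m^6=4$. The value at least doubles, and $\nu$ is unchanged.

\emph{Transfer.} If all means are at most $\theta$ and $\nu\ne0$, choose $k,l$ with $\nu_k>0>\nu_l$ and a path from $k$ to $l$. Add an auxiliary arc $l\to k$ whose weight makes the maximum cycle mean equal to $\theta^2$. This weight is the minimum of $\theta^{2(h+1)}/\omega$ over walks from $k$ to $l$ with $h<m$ arcs and weight product $\omega$. The cycle $\Gamma$ of Lemma~\ref{lem:exchange} has mean at least $\theta^2/m^6>\theta$, so it uses the auxiliary arc. Exchanging along its other arcs reduces $\norm{\nu}_1$ by $2$.

To estimate the value after a transfer, consider a rescaling in which all weights, including the auxiliary one, are at most $\theta^2$. By Lemma~\ref{lem:exchange} and $\mu(\Gamma)>2$, the new value is at least $\theta^{-2}$ times the old one. By Hadamard's inequality for submatrices of $X$ and $Y$, every pair has at most $(n\theta^2)^{2n}$ times the old value. Ratios of values of pairs with equal imbalance do not depend on the rescaling. The new pair is therefore within a factor $\theta^2(n\theta^2)^{2n}$ of the best pair with its imbalance.

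Hence at most $O(n\log(2n))$ improvements occur consecutively. There are at most $n$ transfers, and each step costs $O(Kn^3)$.
\end{proof}

\subsection{Balancing and Proximity}

A weighted graph is \emph{max-balanced} if, for every cut, the heaviest entering arc and the heaviest leaving arc have equal weights. We use the contraction method of~\cite{SS} and accelerate it by means of the hubs.

\begin{lem}\label{lem:balance}
For the pair in Proposition~\ref{prp:pair}, one can find in $O(Kn^4\log K)$ operations a rescaling that makes the graph max-balanced with all weights at most $\theta$.
\end{lem}
\begin{proof}
Start with each vertex as a cluster. In the quotient graph, with arcs inside clusters deleted, take a cycle of maximum mean. Rescale its clusters, each by one scalar, so that all its arcs have weight equal to the mean, and merge them. Repeat until one cluster remains.

Let $\mu_s$ be the mean at step $s$. An arc that becomes internal at this step closes a cycle with arcs of weight $\mu_s$. Its weight is thus at most $\mu_s$, and it never changes again. A cycle in the next quotient lifts to a cycle in the present one by inserting arcs of weight $\mu_s$. Hence $\theta\ge\mu_1\ge\mu_2\ge\cdots$. Loops of the original graph also have weight at most $\theta$.

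Given a cut $S$, let $s$ be the first step whose merged cluster meets both $S$ and $S^c$. Its cycle crosses the cut in both directions with weight $\mu_s$. Every arc across the cut becomes internal at step $s$ or later and has final weight at most $\mu_s$. The result is therefore max-balanced.

It remains to bound the cost. Since $\nu=0$, at most $n$ clusters contain hubs; call them \emph{large}. The other clusters are single vertices, adjacent only to hubs. For such a vertex $k$, let $c_k$ be the largest mean of a two-arc cycle through $k$, if one exists. Merging along that cycle can be done by rescaling only $k$, and it changes no other $c_l$.

Sort these numbers as $c_{k_1}\ge\dots\ge c_{k_z}$, and set $c_{k_{z+1}}=0$. Let $\mathcal{G}_j$ be the quotient after absorbing $k_1,\dots,k_{j-1}$. Call $j$ \emph{blocked} if $\mathcal{G}_j$ has a cycle of mean greater than $c_{k_j}$. If $j\le z$ is not blocked, absorbing $k_j$ is a valid step of the method. If $j$ is blocked, such a cycle visits at least two large clusters. Absorbing $k_j$ deletes from it only arcs of weight at most $c_{k_j}$ and leaves a nonempty closed walk of mean greater than $c_{k_j}$. Thus $j+1$ is blocked as well.

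Binary search now finds the first blocked index with $O(\log K)$ maximum-mean computations. If there is none, then $\mathcal{G}_{z+1}$ is a single cluster by strong connectivity. Otherwise we perform all earlier absorptions, and the next step merges at least two large clusters. There are at most $n$ such rounds, each of cost $O(Kn^3\log K)$.
\end{proof}

\begin{thm}\label{thm:prox}
Suppose that Assumption~\ref{ass} holds. Let $e^{\bar\beta}$ be the rescaling in Lemma~\ref{lem:balance}, and put $\kappa=Kn^2\theta$. Then
\[
\osc(\bar\beta-\beta^\star)\le D\coloneqq2n\log(4Kn^3\kappa^2)=O(n\log(Kn)).
\]
\end{thm}
\begin{proof}
Absorb the rescaling into the data, so that $\bar\beta=0$. A congruence changes $\phi$ only by a constant, so we may also assume $U=X$ and $V=Y$. Each of these matrices has $Kn^2$ entries with square at most $\theta$. Hence $XX^\top\preceq\kappa I$ and $YY^\top\preceq\kappa I$.

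Put $\tau=D/(2n)$. We claim that each $t\in(\min\beta^\star,\max\beta^\star)$ is within $\tau$ of $\beta_k^\star$ for some hub $k$. As there are at most $n$ hubs, this proves the theorem.

Suppose that the claim fails for some $t$, and shift $\beta^\star$ so that $t=0$. Let $S=\{k\mid\beta_k^\star>0\}$. Let $\omega>0$ be the common maximum weight of arcs entering and leaving $S$. Since $\nu=0$, the set $S$ owns the same number $s$ of elements in both bases. Let $P$ be the coordinate projection onto the $s$ rows of $X$ owned by $S$. Write $A=M+N$ at $\beta^\star$, with $M$ collecting the terms in $S$. Then
\[
M\succeq A_S,\qquad M\succeq e^\tau P,\qquad N\preceq A_{S^c}.
\]
The second relation holds because the basis columns of $X$ are unit vectors and the hubs in $S$ have $\beta_k^\star\ge\tau$. The eigenvalues $\lambda_i$ of $\hat A_S$ at $\beta^\star$ are the minimax values of
\[
f(z)=\frac{z^\top Mz}{z^\top(M+N)z}.
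\]

Entries of $X$ with row owned by $S$ and column owned by $S^c$ are arcs leaving $S$. Thus $\tr(PA_{S^c})\le Kn^2\omega$. On the range of $P$, we obtain $f\ge1-e^{-\tau}Kn^2\omega$. This bounds $\lambda_1,\dots,\lambda_s$ from below and gives
\begin{equation}\label{e:trA}
\tr\hat A_S\ge s-e^{-\tau}Kn^3\omega+\lambda_{s+1},
\end{equation}
where $\lambda_{s+1}$ is read as $0$ if $s=n$.

Suppose that an arc of weight $\omega$ entering $S$ comes from $X$. Then a nonbasis column $\xi$ owned by $S$ satisfies $\norm{\xi-P\xi}_2^2\ge\omega$, and $P+\xi\xi^\top\preceq A_S\preceq\kappa I$. The $s+1$ nonzero eigenvalues of $P+\xi\xi^\top$ have product $\norm{\xi-P\xi}_2^2$. The largest is at most $\kappa$, and the others are at most $1$ by interlacing. So each is at least $\omega/\kappa$. Moreover,
\[
f(z)\ge\frac{z^\top A_Sz}{z^\top XX^\top z}\ge\frac{z^\top(P+\xi\xi^\top)z}{\kappa\norm{z}_2^2}.
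\]
It follows that $\lambda_{s+1}\ge\omega/\kappa^2$.

Now apply the same argument to $(Y,S^c,-\beta^\star)$ in place of $(X,S,\beta^\star)$. Arcs from $Y$ have the reverse orientation, so the roles of entering and leaving $S$ are preserved. We obtain $\tr\hat B_{S^c}\ge n-s-e^{-\tau}Kn^3\omega$, with an additional term $\omega/\kappa^2$ if an entering arc of weight $\omega$ comes from $Y$. At least one of the two additional terms is present. Adding this bound to~\eqref{e:trA} gives
\begin{align*}
0=\nabla\phi(\beta^\star)(S)&=\tr\hat A_S+\tr\hat B_{S^c}-n\\
&\ge\omega\bigl(\kappa^{-2}-2e^{-\tau}Kn^3\bigr)=\frac{\omega}{2\kappa^2},
\end{align*}
a contradiction.
\end{proof}

The weight $\omega$ may be arbitrarily small, but it appears as a common factor in the last estimate. This is why $D$ does not depend on the data.

\section{OPTIMAL MATRIX ELLIPSOIDS}\label{sec:opt}

\subsection{A Data-Independent Algorithm}

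To apply Lemma~\ref{lem:cut}(c), we first reduce the gradient by the MM update of~\cite{KS1}:
\begin{equation}\label{e:MM}
\alpha_k^+=\sqrt{\frac{\tr(B^{-1}B_k)}{\tr(A^{-1}A_k)}}=\alpha_k\sqrt{v_k/u_k}.
\end{equation}

\begin{lem}\label{lem:MM}
Suppose that Assumption~\ref{ass} holds. Starting from $\bar\beta$, update~\eqref{e:MM} reaches in $O(nD)$ iterations a point $\gamma_0$ with $\norm{\nabla\phi(\gamma_0)}_1\le1$ and $\osc(\gamma_0-\beta^\star)\le D$.
\end{lem}
\begin{proof}
The map $\alpha\mapsto\alpha^+$ preserves the componentwise order, is homogeneous of degree one, and fixes $e^{\beta^\star}$. It therefore does not increase $\osc(\beta-\beta^\star)$, which stays at most $D$.

The inequality $\logdet Z\le\tr Z-n$ for $Z\succ0$ and the Cauchy--Schwarz inequality give
\[
\phi(\beta)-\phi(\beta^+)\ge\sum_k(\sqrt{u_k}-\sqrt{v_k})^2\ge\frac{\norm{\nabla\phi(\beta)}_1^2}{4n}.
\]
By convexity, $\Delta=\phi(\beta)-\phi(\beta^\star)\le\frac D2\norm{\nabla\phi(\beta)}_1$. Thus $\Delta$ decreases by at least $\Delta^2/(nD^2)$, and $1/\Delta$ increases by at least $1/(nD^2)$. After $\lceil nD\rceil$ iterations, we have $\Delta\le D$. At most $4nD$ further iterations can have $\norm{\nabla\phi}_1>1$.
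\end{proof}

The complete algorithm has four stages. Let $\eta=1/(64L^2)$, and let $J=O(p^2D)$ be an integer with $\eta J\ge3D+\log(1/\eta)$.
\begin{enumerate}
\item Compute $\bar\beta$ by Proposition~\ref{prp:pair} and Lemma~\ref{lem:balance}.
\item Iterate~\eqref{e:MM} until $\norm{\nabla\phi}_1\le1$, and call the result $\gamma_0$.
\item For $j=1,\dots,J$, take one Newton step~\eqref{e:rational} with target $b_j=(1-\eta)^j\nabla\phi(\gamma_0)$. Call the result $\beta^{(0)}$.
\item Take Newton steps with target $0$, giving $\beta^{(1)},\beta^{(2)},\dots$.
\end{enumerate}

\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{ass} holds, as it does whenever all $F_k,G_k$ are nonzero and $\mathcal{T}$ has a nonempty interior. Let $n=\operatorname{lcm}(q,r)$ and $p=q+r$. Stages 1--3 use
\[
O\bigl(Kn(n^4+p^6)\log(Kn)\bigr)
\]
operations. The iterates of Stage 4, with either version of the Newton step, satisfy
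\begin{equation}\label{e:quad}
\osc(\beta^{(t)}-\beta^\star)\le2^{-2^t},\qquad t=0,1,\dots.
\end{equation}
Each step~\eqref{e:rational} costs $O(Kp^4)$ operations. Thus, for $0<\epsilon\le1/4$, a further $O(Kp^4\log\log(1/\epsilon))$ operations give an ellipsoid satisfying~\eqref{e:sandwich}.
\end{thm}
\begin{proof}
We first show that there are points $\gamma_j$ with $\nabla\phi(\gamma_j)=b_j$, and that the $j$th iterate of Stage 3 is within $1/(16L)$ of $\gamma_j$. All distances are measured in $\osc$. The claim holds for $j=0$, with $b_0=\nabla\phi(\gamma_0)$.

Suppose that it holds for $j$. Since $\norm{b_j}_1\le1$, Lemma~\ref{lem:cut}(c) gives $\norm{b_j}_{\gamma_j}\le2$. The Newton direction at $\gamma_j$ for the target $b_{j+1}$ solves $Hd=\eta b_j$. By Lemma~\ref{lem:cut}(a), $\osc(d)\le2L\eta=1/(32L)$. Theorem~\ref{thm:newton}(a) gives $\gamma_{j+1}$ within $1/(16L)$ of $\gamma_j$, and hence within $1/(8L)$ of the $j$th iterate. By Theorem~\ref{thm:newton}(b), the next iterate is within $3/(64L)<1/(16L)$ of $\gamma_{j+1}$. This proves the claim.

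Next, \eqref{e:stable} and Lemma~\ref{lem:MM} give
\[
\norm{b_J}_{\beta^\star}\le e^{3D}(1-\eta)^J\norm{b_0}_{\gamma_0}\le2e^{3D-\eta J}\le2\eta.
\]
Apply Theorem~\ref{thm:newton}(a) at $\beta^\star$ with target $b_J$. It gives a point with gradient $b_J$ within $1/(16L)$ of $\beta^\star$. By strict convexity, this point is $\gamma_J$. Hence $\osc(\beta^{(0)}-\beta^\star)\le1/(8L)$. Theorem~\ref{thm:newton}(b) now shows by induction that $3L\osc(\beta^{(t)}-\beta^\star)\le(3/8)^{2^t}$, which implies~\eqref{e:quad}.

We finally count operations. Stages 2--4 work with the original $q\times q$ and $r\times r$ matrices. Normalizing them by Cholesky factors of $Q(\beta)$ and $R(\beta)$ gives $u$ and $v$ in $O(Kp^3)$ operations. Listing the entries of the normalized matrices, with weights $\sqrt{n/q}$ and $\sqrt{n/r}$, gives $W\in\mathbb{R}^{K\times(q^2+r^2)}$ with $\Omega=WW^\top$.

Put $\Xi=\diag(u+v)\succ0$, and consider $Hd=y$ with $y\in\cF$. If $K\le p^2$, we solve it directly in $O(K^2p^2+K^3)=O(Kp^4)$ operations. Otherwise we solve
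\[
(I-W^\top\Xi^{-1}W)z=W^\top\Xi^{-1}y
\]
and set $d=\Xi^{-1}(y+Wz)$. This system is consistent, because $z=W^\top d$ solves it whenever $Hd=y$. Conversely, each of its solutions gives $W^\top d=z$ and therefore $Hd=y$. The cost is again $O(Kp^4)$.

Stage 1 costs $O(Kn^5\log(Kn))$, Stage 2 costs $O(nDKp^3)$, and Stage 3 costs $O(p^2DKp^4)$. Since $D=O(n\log(Kn))$ and $n\le p^2$, the stated bound follows.
\end{proof}

\subsection{Comparison of Computational Complexity}

For fixed $(q,r)$, the analysis in~\cite{KS2} gives $O(K^3)$ operations for one Newton iteration and no bound on the number of iterations. Theorem~\ref{thm:main} gives
\[
O\bigl(K\log K+K\log\log(1/\epsilon)\bigr)
\]
operations for the entire computation. The exponents of $n$ and $p$ are worst-case bounds, and we do not claim that they are optimal.

\emph{Remark (Relation to scaling problems):} Element-wise bounds $|Z_{ij}|\le M_{ij}$ correspond to $\tQ_{ij}=e_ie_i^\top$ and $\tR_{ij}=M_{ij}^2e_je_j^\top$. At the optimum, the matrix with entries $M_{ij}/\sqrt{Q_{ii}R_{jj}}$ has constant row sums and constant column sums. The choice $r=K$, $\tR_k=e_ke_k^\top$, and $\tQ_k=\xi_k\xi_k^\top$ gives frame scaling with uniform marginals. For the latter, \cite{DR} needs $O(K^3\log(K/\epsilon))$ iterations to reach residual $\epsilon$. Under Assumption~\ref{ass}, Theorem~\ref{thm:main} has a better dependence on $\epsilon$ and controls the scaling itself. On the other hand, \cite{DR} allows arbitrary marginals, uses no roots, and controls bit lengths.

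\section{ANALYTICAL COMPARISONS}\label{sec:examples}

\subsection{Comparison with Newton's Method from the Origin}

Let $K=q=r=2$ and $0<\delta<1$, and take
\[
\tR_1=\tQ_2=\diag(1,\delta),\qquad\tR_2=\tQ_1=\diag(\delta^3,1).
\]
These data satisfy the hypotheses of Proposition~\ref{prp:KS} with $F_k=G_k=I$. In terms of $t=\beta_1-\beta_2$,
\[
g=4\log(1+\delta e^t)+4\log(1+\delta^3e^{-t}),\qquad t^\star=\log\delta.
\]
On $[\log\delta,0]$, we have $|g'|\le(1+\delta)g''$. Newton's method from $t=0$, with step sizes at most one, therefore needs at least $(\log(1/\delta)-1)/2$ iterations to come within distance $1$ of $t^\star$. The bound in Theorem~\ref{thm:main} is independent of $\delta$.

At $t=0$, both $g'$ and $g-g(t^\star)$ are $O(\delta)$. However, the largest $(1,1)$ entry of a matrix in $\el_\beta$ is
\[
\sqrt{Q_{11}R_{11}}=e^{t/2}(1+\delta^3e^{-t}).
\]
It exceeds $1$ at $t=0$ and is at most $2\sqrt\delta$ at $t^\star$. Thus a small gradient or volume error gives no data-independent guarantee of the form~\eqref{e:sandwich}.

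\subsection{Sharpness of the Bounds}

Under Assumption~\ref{ass}, the order of the bound in Theorem~\ref{thm:sens} is attained for $q=r\ge2$. Index $2q$ summands by $(i,j)$ with $j\in\{i,i+1\}$ modulo $q$, and take $\tQ_{ij}=e_ie_i^\top$ and $\tR_{ij}=e_je_j^\top$. The gradient vanishes at $\beta=0$, and the positive entries of $\Omega$ connect all summands. By~\eqref{e:lap} and convexity, Assumption~\ref{ass} holds with $\beta^\star=0$.

Now multiply $\tR_{ij}$ by $e^{c_i-c_j}$, where $c_i=\delta\min\{i,q-i\}$. This perturbation is admissible in Theorem~\ref{thm:sens}. The new gradient vanishes at $\beta_{ij}'=-c_i$, and $\osc(\beta')=\lfloor q/2\rfloor\delta$.

Roots cannot be omitted from the model. For $q=r=1$, $K=2$, $\tQ_1=z$, and all other data equal to $1$, the optimal ratio $\alpha_1/\alpha_2$ is $\sqrt z$. A computation of bounded length without roots returns a fixed rational function of $z$ for all large $z$. It cannot approximate $\sqrt z$ within a constant factor.

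Finally, the dependence on $\epsilon$ is optimal in the following sense. The computation may be chosen according to $\epsilon$, but $\epsilon$ is not an operand, as is the case in our algorithm.

\begin{prp}
Let $q=K=2$, $r=1$, $\tR_1=\tR_2=1$, $\tQ_1=I$, and $\tQ_2=\diag(2,4)$. Any computation of $\alpha=e^\beta$ with $\osc(\beta-\beta^\star)\le\epsilon$ that starts from these data and the constants $0$ and $1$ uses $\Omega(\log\log(1/\epsilon))$ operations as $\epsilon\to0$.
\end{prp}
\begin{proof}
The optimal ratio $z^\star=\alpha_1^\star/\alpha_2^\star$ is a root of $8z^3+3z^2-3z-1$. This cubic changes sign in $(-1,-\frac12)$, $(-\frac12,-\frac14)$, and $(\frac12,1)$. Its only possible rational roots have the form $\pm2^{-j}$, so it is irreducible over $\mathbb{Q}$. No root of an irreducible cubic with three real roots lies in a real radical extension of $\mathbb{Q}$~\cite{isaacs}. Hence the computed ratio $z$ differs from $z^\star$.

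Let $h$ denote the absolute logarithmic height. The height of a sum, difference, product, or quotient is at most the sum of the heights plus $\log2$, and taking a root does not increase it. After $N$ operations, $z$ therefore has height $O(2^N)$ and degree at most $8^N$, since $4n=8$. Liouville's inequality~\cite[Sec.~1.5]{BG} states that distinct algebraic numbers $z,z^\star$ in a field of degree $k$ satisfy
\[
\log|z-z^\star|\ge-k\bigl(h(z)+h(z^\star)+\log2\bigr).
\]
Here $k\le3\cdot8^N$ and $|z-z^\star|=O(\epsilon)$, so $\log(1/\epsilon)=O(16^N)$.
\end{proof}

\section{CONCLUSIONS}\label{sec:conclusion}

For Minkowski sums with a nonempty interior, we have strengthened the convex reformulation of~\cite{KS2} to bounds that hold uniformly over the data. The radius of quadratic convergence and the sensitivity of the solution are bounded in terms of the matrix dimensions alone. A max-balanced exchange graph locates the optimal parameters. Together, these results give the optimal ellipsoid of the LMI problem in a number of exact real operations that is nearly linear in the number of summands and doubly logarithmic in the accuracy. Smaller exponents in the dimensions, an analysis in finite precision, and numerical evaluation remain for future work.

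\end{document}
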